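\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\textbf{Sharp $D$-RIP bounds for $l_q$-minimization with coherent tight frames and few measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the $D$-RIP condition on $\delta_{2s}$ for $l_q$-analysis minimization, $0<q\le1$, can be relaxed when the size of the $m\times n$ measurement matrix is taken into account. For $s\ge2$ and $2s\le m<n$ we prove stable recovery under an explicit bound that depends only on $q$ and $(m+1)/s$. It holds for every real tight frame, whatever its coherence and redundancy. When $(m+1)/s$ is below a critical value, the bound is strictly larger than the optimal dimension-free bound, and an example with $n=m+1$ shows that it is exact for each such $m$ and $s$. For $q=1$ the critical value is $2+\sqrt2$, and below it the condition is
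$$\delta_{2s}<\frac{(m+1-s)^2+s^2}{(m+1)^2-2s^2}.$$
This determines how much can be gained from a size restriction such as the special case $n\le4s$ of Li and Lin.
\end{abstract}

\section{Introduction}
Compressed sensing deals with the reconstruction of a signal $f\in\mR^n$ from
$$y=Af+z,\qquad\|z\|_2\le\varepsilon,$$
where $A$ is a real $m\times n$ matrix with $m<n$. Let $D$ be a real $n\times d$ matrix whose columns form a tight frame, that is, $DD^*=I$. If $D^*f$ is close to a sparse vector, one may estimate $f$ by a global minimizer $\hat f$ of
$$\min_{\tilde f\in\mR^n}\|D^*\tilde f\|_q\quad\mbox{subject to}\quad\|A\tilde f-y\|_2\le\varepsilon,\eqno{(P_{q,\varepsilon})}$$
where $0<q\le1$. The usual hypothesis on $A$ is due to Cand\`es, Eldar, Needell and Randall \cite{CENR}.

\begin{definition}[$D$-RIP]
The constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that
$$(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2\le(1+\delta)\|Dv\|_2^2$$
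whenever $v\in\mR^d$ has at most $k$ nonzero entries.
\end{definition}

Write $x_{[s]}$ for a best $s$-term approximation of $x$. One looks for conditions on $\delta_{2s}$ which imply
\begin{equation}\label{stable}
\|\hat f-f\|_2\le C_0\frac{\|D^*f-(D^*f)_{[s]}\|_q}{s^{1/q-1/2}}+C_1\varepsilon.
\end{equation}
For $q=1$, the condition $\delta_{2s}<0.08$ was given in \cite{CENR}. Li and Lin \cite{LL} relaxed it to $\delta_{2s}<0.4931$, and showed that $\delta_{2s}<1/2$ is enough for sufficiently small $q$. Later, Cai and Zhang \cite{CZ} obtained $\delta_{2s}<1/\sqrt2$ for $q=1$ and $D=I$, and Zhang and Li \cite{ZL1} extended this to tight frames. For $D=I$, Zhang and Li \cite{ZL2} also found the corresponding bound for every $q\in(0,1]$. By the examples of Davies and Gribonval \cite{DG}, these last bounds are optimal among conditions that do not involve $m$, $n$ or $s$.

The paper \cite{LL} also contains a result of a different kind. Following Mo and Li \cite{ML}, it allows the larger bound $\delta_{2s}<0.656$ for $q=1$ when $n\le4s$. The same special case was studied for $D=I$ and $q<1$ by Wen, Li and Zhu \cite{WLZ}. Two questions arise. How much can a restriction on the size really give? And which size matters for a redundant frame? The argument in \cite{LL} splits $D^*h\in\mR^d$ into four blocks of length $s$, so it uses $d\le4s$, although the hypothesis concerns $n$.

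Our first goal is to show that a restriction on $m$ alone is enough. \emph{Throughout the paper we assume $s\ge2$, $2s\le m<n$ and $0<q\le1$.} Put
\begin{equation}\label{Delta}
\alpha=\frac{m+1-s}{s},\qquad
\psi_q(\beta)=\frac{\beta^{2/q}+1}{\beta^{2/q}+2\beta-1},\qquad
\Delta_q(\alpha)=\min_{1\le\beta\le\alpha}\psi_q(\beta).
\end{equation}
We prove that $\delta_{2s}<\Delta_q(\alpha)$ implies (\ref{stable}) for every tight frame. In other words, $\Delta_q(\alpha)$ is a lower bound on the $D$-RIP constant of every counterexample with $m$ measurements.

Differentiation shows that $\psi_q$ decreases strictly on $[1,\alpha_q]$ and increases afterwards, where $\alpha_q>1$ is the unique solution of
$$(2-q)\beta^{2/q}=2\beta^{2/q-1}+q.$$
The minimum $\psi_q(\alpha_q)$ is the dimension-free bound of \cite{DG,ZL2}. Our condition therefore agrees with that bound if $\alpha\ge\alpha_q$, and is strictly weaker if $\alpha<\alpha_q$. For $q=1$ we have $\alpha_1=1+\sqrt2$ and the following values.
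$$\begin{array}{c|ccccc}
(m+1)/s&\to2&2.2&2.5&3&\ge2+\sqrt2\\ \hline
\Delta_1&\to1&61/71&13/17&5/7&1/\sqrt2
\end{array}$$
As far as we know, the improvement is new even for $D=I$.

Our second goal is to show that nothing more can be gained. For every $m$ and $s$ with $\alpha\le\alpha_q$, recovery can fail at $\delta_{2s}=\Delta_q(\alpha)$. The examples have $n=m+1$, and we do not claim optimality for a prescribed larger $n$.

The examples use the construction of \cite{DG}, so the main work lies in the matching lower bound. That bound does not follow from the case $D=I$ by lifting to $\mR^d$. Stacking $AD$ on $I-D^*D$ gives a matrix with ordinary restricted isometry constant at most $\delta_{2s}$, but it raises the rank by $d-n$. We use two other arguments. The first is an average over sparse vectors, which adapts the methods of \cite{CZ,ZL2}. The second uses the Cauchy--Binet formula to obtain constraints on eigenvalues in which $d$ does not appear. For $D=I$, such constraints were used by Sarvotham and Baraniuk \cite{SB} to bound restricted isometry constants, and by Blekherman, Dey, Shu and Sun \cite{BDSS} to study locally positive semidefinite matrices.

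Section 2 contains notation and lemmas. In Section 3 we estimate the null space constant (Theorem \ref{nsp}) and deduce the recovery result (Theorem \ref{main}). Section 4 gives the examples (Theorem \ref{sharp}) and returns to the case $n\le4s$.

\section{Lemmas}
For $\delta\in(0,1)$ we write
$$\lambda=\frac{1+\delta}{2\delta},\qquad\gamma=\frac{1-\delta}{2\delta},\qquad\mbox{so that}\quad\lambda-\gamma=1.$$
A vector of $\mR^n$ is called \emph{$k$-term} if it is a linear combination of at most $k$ columns of $D$. In this section we assume $\delta_{2s}<\delta<1$ and put $B=A/\sqrt{2\delta}$. Then
\begin{equation}\label{rip}
\gamma\|v\|_2^2<\|Bv\|_2^2<\lambda\|v\|_2^2\qquad\mbox{for every nonzero $2s$-term $v$.}
\end{equation}
Since $D$ has $2s$ independent columns, $A$ has rank at least $2s$. We denote by $P_W$ the orthogonal projection onto $W$, and by $x_T$ the vector that agrees with $x$ on $T$ and vanishes elsewhere. The vector $x^{(i)}$ is obtained from $x$ by deleting its $i$th coordinate. A scalar is added to a vector coordinatewise.

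Let $e_r$ be the $r$th elementary symmetric polynomial, and put
$$\Gamma_r=\{x:e_1(x)>0,\dots,e_r(x)>0\},\qquad\Phi_r=e_r/e_{r-1}.$$
We use two classical facts, valid for $r\ge2$ and vectors of length at least $r$; see \cite[Section 2]{HS}.
\begin{itemize}
\item[(G1)] If $x\in\Gamma_r$, then $x^{(i)}\in\Gamma_{r-1}$ for every $i$.
\item[(G2)] $\Gamma_{r-1}$ is an open convex cone, and $\Phi_r$ is concave on it.
\end{itemize}
By (G1), every $x\in\Gamma_r$ satisfies
\begin{equation}\label{pivot}
x_i+\Phi_r(x^{(i)})=\frac{e_r(x)}{e_{r-1}(x^{(i)})}>0.
\end{equation}

\begin{lemma}\label{tangent}
Let $r\ge2$, and let $(u,v)\in\Gamma_{r-1}$ have length at least $r$, where $u\in\mR^P$, $P\ge r-1$, and $v$ may be empty. Then
$$\Phi_r(u,v)\le\frac{P-r+1}{rP}\sum_iu_i+\frac{P+1}{r(P-r+2)}\sum_iv_i.$$
\end{lemma}
\begin{proof}
The point $x_0=(1,\dots,1,0,\dots,0)$ with $P$ ones belongs to $\Gamma_{r-1}$. As $\Phi_r$ is concave and homogeneous of degree one, $\Phi_r(x)\le\langle\nabla\Phi_r(x_0),x\rangle$ on $\Gamma_{r-1}$. By symmetry and Euler's identity, each of the first $P$ partial derivatives equals $\Phi_r(x_0)/P=(P-r+1)/(rP)$. Each of the others equals
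$$1-\binom Pr\binom P{r-2}\binom P{r-1}^{-2}=\frac{P+1}{r(P-r+2)}.$$
\end{proof}

The first part of the next lemma is the tight frame version of \cite[Observation 1]{BDSS}.

\begin{lemma}\label{binet}
Let $E$ be a $K\times d$ matrix with $EE^*=I$, and let $2\le r<K$. Let $G$ be a symmetric $K\times K$ matrix with vector of eigenvalues $\mu$.
\begin{itemize}
\item[(i)] If $G$ is positive definite on the span of any $r$ columns of $E$, then $\mu\in\Gamma_r$.
\item[(ii)] Suppose that the form $(t,v)\mapsto ct^2+2t\langle w,v\rangle+\langle Gv,v\rangle$ is positive definite on $\mR\times U$ for every such span $U$. Then
$$c>\sum_i\frac{w_i^2}{\mu_i+\Phi_r(\mu^{(i)})},$$
where the $w_i$ are the coordinates of $w$ in an orthonormal eigenbasis of $G$. All the denominators are positive.
\end{itemize}
\end{lemma}
\begin{proof}
The matrices $E^*GE$ and $GEE^*=G$ have the same nonzero eigenvalues. Hence
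$$e_k(\mu)=\sum_{|S|=k}\det(E_S^*GE_S),$$
where $E_S$ consists of the columns indexed by $S$. For $k\le r$ every term is nonnegative, and the terms with independent columns are positive. This proves (i).

In (ii) we have $c>0$. Taking $t=0$, or minimizing over $t$, we see that (i) applies both to $G$ and to $G-ww^*/c$. Summing the principal $r\times r$ minors of the latter matrix in the eigenbasis of $G$ gives
$$e_r(\mu)-\frac1c\sum_iw_i^2e_{r-1}(\mu^{(i)})>0.$$
The claim follows from (\ref{pivot}).
\end{proof}

We next bound the $D$-RIP constant from below in terms of the dimension of the kernel. As in \cite{SB}, we differentiate the characteristic polynomial.

\begin{lemma}\label{kernel}
Suppose that $A$ has rank $m$, and put $\ell=m+1-2s$. For every integer $Q$ with $1\le Q\le\min\{n-m,2s-1\}$,
\begin{equation}\label{kerbound}
\frac{\ell}{\gamma}>2s+(Q-1)\frac{2s+\ell}{\ell+1}.
\end{equation}
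In particular, $\gamma<\ell/(2s)$ and $\lambda<\alpha$.
\end{lemma}
\begin{proof}
Let $\nu$ be the vector of eigenvalues of $B^*B$. By (\ref{rip}) and Lemma \ref{binet}(i), both $\nu-\gamma$ and $\lambda-\nu$ lie in $\Gamma_{2s}$.

For any $\nu\in\mR^K$, the vector $\nu'\in\mR^{K-1}$ of roots of the derivative of $\prod_i(X-\nu_i)$ satisfies
$$e_k(\nu'-t)=(1-k/K)\,e_k(\nu-t),\qquad t\in\mR.$$
Thus passing from $\nu$ to $\nu'$ preserves the two memberships as long as $K>2s$. It also lowers the multiplicity of the root $0$ by one. After $n-m-Q$ steps we reach a vector $(u,0,\dots,0)$ with $u\in\mR^m$ and $Q$ zeros.

Delete the last $Q$ coordinates of $(\lambda-u,\lambda,\dots,\lambda)\in\Gamma_{2s}$. By (G1) we get $\lambda-u\in\Gamma_1$, so the mean of the entries of $u-\gamma$ is less than $1$. Now apply (\ref{pivot}) to the last coordinate of $(u-\gamma,-\gamma,\dots,-\gamma)$, and use Lemma \ref{tangent} with $P=m$ and $r=2s$. This gives
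$$\gamma<\frac{\ell}{2s}-\gamma(Q-1)\frac{m+1}{2s(\ell+1)},$$
which is (\ref{kerbound}). For the last assertion, take $Q=1$ and note that $\alpha=1+\ell/s$.
\end{proof}

For $0\le\theta\le1/2$ define
\begin{equation}\label{kappa}
\kappa=\theta^2\lambda-(1-\theta)^2\gamma=(1-\theta)^2-(1-2\theta)\lambda.
\end{equation}

\begin{lemma}\label{average}
Let $W$ be spanned by $s+k$ columns of $D$, where $0\le k<s$. Let $h\in\ker A$ and $c\in\mR^d$ satisfy $h-Dc\in W$. If the numbers $p_i\in(0,1]$, $i\in\supp c$, have sum at most $s-k$, then
$$\gamma\lambda\|P_Wh\|_2^2\le\kappa\|h-P_Wh\|_2^2+(1-\theta)^2\sum_{i\in\supp c}c_i^2\Big(\frac1{p_i}-1\Big).$$
\end{lemma}
\begin{proof}
The polytope $\{p\in[0,1]^d:\sum p_i\le s-k\}$ has vertices in $\{0,1\}^d$. Hence there is a random set $S\subset\supp c$ with $|S|\le s-k$ which contains each $i$ with probability $p_i$. Let $u_i=c_i/p_i$ on $S$ and $u_i=0$ elsewhere, and put $\zeta=D(u-c)$. Then $\mE\zeta=0$ and
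$$w:=\mE\|\zeta\|_2^2\le\mE\|u-c\|_2^2=\sum c_i^2(1/p_i-1).$$
If $u'$ is an independent copy of $u$, then $D(u-u')$ is $2s$-term. Therefore
$$\mE\|B\zeta\|_2^2=\tfrac12\mE\|BD(u-u')\|_2^2\le\lambda w.$$

Write $h_1=P_Wh$ and $h_2=h-h_1$. Since $h_2+\zeta\in W+Du$, the vectors
$$v=\lambda h_1+(1-\theta)(h_2+\zeta),\qquad v'=\gamma h_1-\theta(h_2+\zeta)$$
are $2s$-term. From $Bh_2=-Bh_1$ we get
$$Bv=(\gamma+\theta)Bh_1+(1-\theta)B\zeta,\qquad Bv'=(\gamma+\theta)Bh_1-\theta B\zeta.$$
Consequently
\begin{align*}
(1-2\theta)\lambda w&\ge\mE\|Bv\|_2^2-\mE\|Bv'\|_2^2\ge\gamma\mE\|v\|_2^2-\lambda\mE\|v'\|_2^2\\
&=\gamma\lambda\|h_1\|_2^2-\kappa(\|h_2\|_2^2+w).
\end{align*}
The lemma now follows from (\ref{kappa}).
\end{proof}

\begin{lemma}\label{scalar}
Let $\lambda<\beta\le2\lambda/(2-q)$ and $\theta=1-\lambda/\beta$. Put
$$F(p)=\kappa p^{2/q}+(1-\theta)^2p^{2/q-1}(1-p).$$
Let $p_i\in[0,1]$ satisfy $\sum p_i\le s$. If $\beta=2\lambda/(2-q)$, or if $\sum p_i^{2/q}\ge s\beta^{1-2/q}$, then
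$$\sum_iF(p_i)\le s\lambda(\beta-\lambda)\beta^{-2/q}.$$
\end{lemma}
\begin{proof}
With $y_i=\beta p_i$, formula (\ref{kappa}) gives
$$\sum_iF(p_i)=\lambda\beta^{-2/q-1}\sum_i\big(\lambda y_i^{2/q-1}-(2\lambda-\beta)y_i^{2/q}\big).$$
The weighted arithmetic--geometric mean inequality yields $(2-q)y^{2/q-1}\le qy+(2-2q)y^{2/q}$. So the last sum is at most
$$\frac{\lambda q}{2-q}\sum_iy_i-\Big(\frac{2\lambda}{2-q}-\beta\Big)\sum_iy_i^{2/q}.$$
Here $\sum y_i\le\beta s$. The bracket is nonnegative, and either it vanishes or $\sum y_i^{2/q}\ge\beta s$. In both cases the expression is at most $\beta s(\beta-\lambda)$.
\end{proof}

\section{Recovery via $l_q$-minimization with $0<q\le1$}
For $\delta\in(0,1)$ define $\rho(\delta)\ge0$ by
\begin{equation}\label{rho}
\rho(\delta)^2=\max_{1\le\beta\le\alpha}\frac{(\beta-\lambda)_+}{\gamma\beta^{2/q}}
=\max_{1\le\beta\le\alpha}\frac{(2\delta\beta-1-\delta)_+}{(1-\delta)\beta^{2/q}}.
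\end{equation}
This quantity is continuous in $\delta$ and nondecreasing in $\alpha$. Comparing with (\ref{Delta}), we see that $\rho(\delta)<1$ if and only if $\delta<\Delta_q(\alpha)$.

\subsection{Estimates on the null space}
In the next two lemmas, $A$ has rank $m$ and $\delta_{2s}<\delta<1$. We put
$$\beta=\min\Big\{\alpha,\frac{2\lambda}{2-q}\Big\},\qquad\theta=1-\frac\lambda\beta,$$
and define $\kappa$ by (\ref{kappa}). Lemma \ref{kernel} gives $\beta>\lambda$, so $0<\theta\le1/2$.

Fix $h\in\ker A\setminus\{0\}$, put $x=D^*h$, and let $T$ index $s$ entries of $x$ of largest magnitude. Choose a subspace $W$ that is spanned by $s$ independent columns of $D$ and contains the columns indexed by $T$. Let $H=\|P_Wh\|_2^2$ and $V=\|h-P_Wh\|_2^2$. Since $x_T=(D^*P_Wh)_T$ and $\|x\|_2=\|h\|_2$, we have
\begin{equation}\label{HV}
H-\|x_T\|_2^2=\|x_{T^c}\|_2^2-V\ge0.
\end{equation}
In particular $H>0$. Put $\varphi=P_Wh/\sqrt H$ and $W'=W\cap\varphi^\perp$. Let $\Pi$ be the orthogonal projection of $\mR^m$ onto $(BW')^\perp$. As $B$ is injective on $W'$, the rank of $\Pi$ is
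$$N=m+1-s=\alpha s.$$
The way we use this rank depends on the sign of $\kappa$.

\begin{lemma}\label{positive}
If $\beta=\alpha$ and $\kappa\ge0$, then
$$H\le\frac{\beta-\lambda}{\gamma\beta^{2/q}}\,s^{1-2/q}\|x_{T^c}\|_q^2.$$
\end{lemma}
\begin{proof}
For $c\in\mR^d$ let $R(c)=Dc+(\sqrt H-\langle Dc,\varphi\rangle)\varphi$. The condition $\Pi BR(c)=0$ is a system of $N$ affine equations in $c$. It is solved by $x_{T^c}$, because $R(x_{T^c})-h\in W'$.

There is a solution $c$ with at most $N$ nonzero entries and $\|c\|_q\le\|x_{T^c}\|_q$. Indeed, if a solution $c$ has larger support, the homogeneous system has a solution $v\ne0$ supported in $\supp c$. Consider the largest closed interval around $0$ on which no entry of $c+tv$ changes sign. There $t\mapsto\|c+tv\|_q^q$ is concave and nonnegative, so it attains its minimum at a finite endpoint. At that endpoint the support is smaller, and we repeat the step.

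For this $c$ we have $BR(c)\in BW'$. Subtracting an element of $W'$ from $R(c)$, we obtain a vector $h'$ with
$$h'\in\ker A,\qquad h'-Dc\in W,\qquad\langle h',\varphi\rangle=\sqrt H.$$
By (\ref{rip}), $h'$ is not $2s$-term, so $|\supp c|>s$. We may therefore choose $\tau>0$ such that the numbers $p_i=\min\{1,|c_i|^q/\tau\}$ have sum $s$. Then $s\tau\le\|c\|_q^q$, and $J=\{i:p_i=1\}$ has fewer than $s$ elements.

Let $W_1$ be spanned by $W$ and the columns indexed by $J$. Then $\|P_{W_1}h'\|_2^2\ge H$ and $\|h'-P_{W_1}h'\|_2\le\|c_{J^c}\|_2$. Apply Lemma \ref{average} to $W_1$, $h'$ and $c_{J^c}$. Since $F(1)=\kappa\ge0$, we get
$$\gamma\lambda H\le\tau^{2/q}\sum_{i\notin J}F(p_i)\le\tau^{2/q}\sum_iF(p_i).$$
At most $N=\beta s$ of the $p_i$ are nonzero, so $\sum p_i^{2/q}\ge s\beta^{1-2/q}$ by convexity. Lemma \ref{scalar} and the bound $\tau\le\|x_{T^c}\|_q^q/s$ give the result.
\end{proof}

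\begin{lemma}\label{negative}
If $\beta=\alpha$ and $\kappa<0$, then $H\le\dfrac{\beta-\lambda}{\gamma\beta}\,V$.
\end{lemma}
\begin{proof}
For $a,b>0$ write $a:b=ab/(a+b)$. Minimizing a quadratic shows that
\begin{equation}\label{parallel}
a:b\le t^2a+(1-t)^2b\qquad\mbox{for all }t\in\mR.
\end{equation}
We also put
$$\omega=\frac{\lambda(\beta-\lambda)}\beta=\theta^2\lambda+(1-\theta)^2(\beta-\lambda).$$

\emph{Step 1: two inequalities for the eigenvalues.}
The projections of the columns of $D$ onto $W^\perp$ form a tight frame for $W^\perp$, which has dimension $n-s>s$. Let $v$ lie in the span of $s$ of these projections, and let $(t,v)\ne0$. For every $w'\in W'$, the vector $t\varphi+v+w'$ is $2s$-term and its three summands are orthogonal. Moreover,
$$\|\Pi B(t\varphi+v)\|_2=\min_{w'\in W'}\|B(t\varphi+v+w')\|_2.$$
Hence (\ref{rip}) gives
\begin{equation}\label{reduced}
\gamma(t^2+\|v\|_2^2)<\|\Pi B(t\varphi+v)\|_2^2<\lambda(t^2+\|v\|_2^2).
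\end{equation}

Write $h=\sqrt H(\varphi-g)$, so that $g\in W^\perp$, $\|g\|_2^2=V/H$ and $B\varphi=Bg$. Define a symmetric operator $C$ on $W^\perp$ by $\langle Cv,v\rangle=\|\Pi Bv\|_2^2$. The middle term of (\ref{reduced}) is then $\langle C(tg+v),tg+v\rangle$. The rank of $C$ is at most $N$, so its eigenvalues can be listed as
$$\nu=(\nu_1,\dots,\nu_N,0,\dots,0),\qquad\nu_i\ge0,$$
with $j=n-m-1$ final zeros. Let $g_i$ be the coordinates of $g$ in a corresponding orthonormal eigenbasis.

By Lemma \ref{binet}(i), $\nu-\gamma$ and $\lambda-\nu$ belong to $\Gamma_s$. Put
$$a_i=\lambda+\Phi_s(\lambda-\nu^{(i)}),\qquad b_i=\Phi_s(\nu^{(i)}-\gamma)-\gamma.$$
Apply Lemma \ref{binet}(ii) to the two inequalities in (\ref{reduced}). We find $\nu_i+b_i>0$, $a_i-\nu_i>0$, and
$$\sum_ig_i^2\nu_i-\gamma>\sum_i\frac{g_i^2\nu_i^2}{\nu_i+b_i},\qquad
\lambda-\sum_ig_i^2\nu_i>\sum_i\frac{g_i^2\nu_i^2}{a_i-\nu_i}.$$
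With $X_i=\nu_ib_i/(\nu_i+b_i)$ and $Y_i=\nu_ia_i/(a_i-\nu_i)$, these become
\begin{equation}\label{XY}
\sum_ig_i^2X_i>\gamma,\qquad\sum_ig_i^2Y_i<\lambda.
\end{equation}

\emph{Step 2: a bound on $j$.}
Recall that $\beta=1+\ell/s$ with $\ell=m+1-2s\ge1$. The condition $\kappa<0$ means $(\beta-\lambda)^2<\gamma\lambda$, which is equivalent to $\ell/\gamma<2s+s^2/\ell$. By Lemma \ref{kernel},
$$(Q-1)\frac{\ell(2s+\ell)}{\ell+1}<s^2\qquad\mbox{for }1\le Q\le\min\{j+1,2s-1\}.$$
For $Q=s+1\le2s-1$, the left side would be at least $s(2s+1)/2>s^2$. For $Q=s$ and $\ell\ge2$, it would be at least $4(s^2-1)/3\ge s^2$. Hence either $j\le s-2$, or $j=s-1$ and $\ell=1$.

\emph{Step 3: if $i\le N$ and $b_i>0$, then $a_i:b_i\le\omega$.}
Let $\bar\nu$ be the mean of the $N-1$ numbers $\nu_k$ with $k\le N$ and $k\ne i$. Put
$$\xi=(\beta-1)(\lambda-\bar\nu),\qquad\sigma=\frac{j\beta}{\ell+1}.$$
Lemma \ref{tangent} with $r=s$ and $P=N-1$ gives
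\begin{equation}\label{ab}
a_i\le\lambda+\xi+\lambda\sigma,\qquad b_i\le\beta-\lambda-\xi-\gamma\sigma.
\end{equation}

Suppose that $j\le s-2$. Delete the $i$th and the last $j$ coordinates of $\lambda-\nu\in\Gamma_s$. By (G1) the remaining vector lies in $\Gamma_1$, so $\xi>0$. Now (\ref{parallel}) and (\ref{ab}) yield
$$a_i:b_i\le\theta^2a_i+(1-\theta)^2b_i\le\omega-(1-2\theta)\xi+\kappa\sigma\le\omega.$$

Suppose instead that $j=s-1$ and $\ell=1$. Then $N-1=s$, $\beta=1+1/s$ and $\sigma=(s^2-1)/(2s)$. Use Lemma \ref{tangent} again, taking for $u$ the last $s-1$ entries of $\lambda-\nu^{(i)}$. It gives $a_i\le\lambda+s(\lambda-\bar\nu)=\lambda+s^2\xi$. By (\ref{parallel}) with $t=1/(s+1)$ and the bound on $b_i$ in (\ref{ab}),
$$a_i:b_i\le\frac{a_i+s^2b_i}{(s+1)^2}\le\frac{1-(s-1)\gamma-s(s-1)\gamma/2}{s+1}
\le\frac{1-(s-1)\gamma-s\gamma^2}{s+1}=\omega.$$
The last inequality holds because $\gamma<1/(2s)\le(s-1)/2$ by Lemma \ref{kernel}.

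\emph{Step 4: conclusion.}
We claim that $\lambda^2X_i-\gamma^2Y_i\le\omega$ for every $i$. If $\nu_i=0$ or $b_i\le0$, then $X_i\le0\le Y_i$ and the claim is clear. Otherwise $i\le N$ and
$$\frac1{X_i}=\frac1{Y_i}+\frac1{a_i}+\frac1{b_i},$$
that is, $X_i=Y_i:(a_i:b_i)$. The claim then follows from Step 3 and (\ref{parallel}) with $t=\gamma/\lambda$. Multiplying by $g_i^2$, summing, and using (\ref{XY}), we obtain
$$\gamma\lambda=\lambda^2\gamma-\gamma^2\lambda\le\omega\|g\|_2^2=\omega V/H.$$
This is the assertion.
\end{proof}

The two lemmas lead to the main result of this subsection.

\begin{thm}\label{nsp}
Let $s\ge2$, $2s\le m<n$ and $0<q\le1$, and let $D$ be a tight frame. If $\delta_{2s}\le\delta$ and $0<\delta<\Delta_q(\alpha)$, then for all $h\in\ker A$ and $|T|\le s$,
\begin{equation}\label{nspineq}
\|(D^*h)_T\|_2\le\rho(\delta)\,s^{1/2-1/q}\|(D^*h)_{T^c}\|_q.
\end{equation}
\end{thm}
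\begin{proof}
By continuity of $\rho$ we may assume $\delta_{2s}<\delta$. We may also assume that $A$ has rank $m$. Otherwise, replace it by a matrix with independent rows and the same $A^*A$. That matrix still has at least $2s$ rows, and the replacement does not increase $\rho=\rho(\delta)<1$. Finally, it suffices to treat $h\ne0$ and a set $T$ of $s$ largest entries of $x=D^*h$. We are thus in the setting of the two lemmas, and $(\beta-\lambda)/(\gamma\beta^{2/q})\le\rho^2$.

If $\beta=\alpha$ and $\kappa\ge0$, the result follows from Lemma \ref{positive} and (\ref{HV}). Assume that this is not the case. We have $x_{T^c}\ne0$, since $h=Dx$ is not $2s$-term. Put
$$\tau=\max\{\|x_{T^c}\|_\infty^q,\ \|x_{T^c}\|_q^q/s\},\qquad p_i=|x_i|^q/\tau\quad(i\notin T).$$
Then $p_i\le1$ and $\sum p_i\le s$. We show that
\begin{equation}\label{head}
\|x_T\|_2^2\le\rho^2s\tau^{2/q}.
\end{equation}

Suppose first that $\beta=2\lambda/(2-q)$ or $\sum p_i^{2/q}\ge s\beta^{1-2/q}$. Since $\gamma\lambda+\kappa\ge\gamma\lambda-\gamma>0$, relation (\ref{HV}) gives
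$$\gamma\lambda\|x_T\|_2^2-\kappa\|x_{T^c}\|_2^2\le\gamma\lambda H-\kappa V.$$
Bounding the right side by Lemma \ref{average} with $c=x_{T^c}$ and $k=0$, we get $\gamma\lambda\|x_T\|_2^2\le\tau^{2/q}\sum F(p_i)$. Lemma \ref{scalar} now gives (\ref{head}).

In the remaining case, $\beta=\alpha$, $\kappa<0$ and
$$V\le\|x_{T^c}\|_2^2=\tau^{2/q}\sum p_i^{2/q}<s\beta^{1-2/q}\tau^{2/q}.$$
Here (\ref{head}) follows from Lemma \ref{negative} and (\ref{HV}).

If $\tau=\|x_{T^c}\|_\infty^q$, the choice of $T$ would give $\|x_T\|_2^2\ge s\tau^{2/q}$, contrary to (\ref{head}) and $\rho<1$. Hence $\tau=\|x_{T^c}\|_q^q/s$, and (\ref{head}) is (\ref{nspineq}).
\end{proof}

\subsection{General signal recovery}
We now pass to noisy data and to signals whose coefficients are only nearly sparse.

\begin{thm}\label{main}
Let $s\ge2$, $2s\le m<n$ and $0<q\le1$, and let $D$ be a tight frame. Suppose that
$$\delta_{2s}<\Delta:=\Delta_q\Big(\frac{m+1-s}{s}\Big).$$
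If $y=Af+z$ with $\|z\|_2\le\varepsilon$, then every global minimizer $\hat f$ of $(P_{q,\varepsilon})$ satisfies (\ref{stable}) with
$$C_0=\sqrt2\Big(\frac2{1-\rho^q}\Big)^{1/q},\qquad C_1=\frac{16}{\Delta-\delta_{2s}},\qquad
\rho=\rho\Big(\frac{\delta_{2s}+\Delta}2\Big)<1.$$
\end{thm}
\begin{proof}
Let $h=\hat f-f$ and $\eta=(\Delta-\delta_{2s})/8$. Both $f$ and $\hat f$ are feasible, so $\|Ah\|_2\le2\varepsilon$. If $\|Ah\|_2\ge\eta\|h\|_2$, then $\|h\|_2\le C_1\varepsilon$ and we are done.

Otherwise consider the $m\times n$ matrix $A'=A-Ahh^*/\|h\|_2^2$. It satisfies $A'h=0$ and $\|A-A'\|<\eta$ in the spectral norm. For every $2s$-term unit vector $v$,
$$\big|\|A'v\|_2^2-\|Av\|_2^2\big|\le\eta(2\sqrt2+\eta)\le4\eta.$$
So the $D$-RIP constant of $A'$ is at most $(\delta_{2s}+\Delta)/2$. Let $T$ index $s$ largest entries of $x=D^*h$. H\"older's inequality and Theorem \ref{nsp}, applied to $A'$, give
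\begin{equation}\label{app}
\|x_T\|_q\le s^{1/q-1/2}\|x_T\|_2\le\rho\|x_{T^c}\|_q.
\end{equation}

Let $S$ index $s$ largest entries of $D^*f$. From $\|D^*f+x\|_q^q\le\|D^*f\|_q^q$ and the triangle inequality for $\|\cdot\|_q^q$, we get
$$\|x_{T^c}\|_q^q-\|x_T\|_q^q\le\|x_{S^c}\|_q^q-\|x_S\|_q^q\le2\|D^*f-(D^*f)_{[s]}\|_q^q.$$
Together with (\ref{app}), this yields
$$\|x_{T^c}\|_q^q\le\frac2{1-\rho^q}\|D^*f-(D^*f)_{[s]}\|_q^q.$$
Also, $\|x_{T^c}\|_\infty\le s^{-1/q}\|x_T\|_q\le s^{-1/q}\|x_{T^c}\|_q$. Therefore
$$\|h\|_2^2\le\|x_T\|_2^2+\|x_{T^c}\|_\infty^{2-q}\|x_{T^c}\|_q^q\le2s^{1-2/q}\|x_{T^c}\|_q^2.$$
The last two displays prove (\ref{stable}).
\end{proof}

\begin{rem}
Since $m+1\le n$ and $\Delta_q$ is nonincreasing, the condition $\delta_{2s}<\Delta_q(n/s-1)$ is also sufficient, for any $d$. We have not tried to optimize $C_0$ and $C_1$.
\end{rem}

\section{Sharpness of the bounds}
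Following Davies and Gribonval \cite{DG}, we use matrices whose kernel is spanned by one vector with two nonzero levels.

\begin{lemma}\label{example}
Let $K$ be an integer with $s<K\le m+1-s$, let $\beta=K/s$, and let $1/\beta\le\delta<1$. Take $n=m+1$ and $D=I$. There are an $m\times n$ matrix $A$ with $\delta_{2s}=\delta$, a nonzero $h\in\ker A$ and a set $T$ of size $s$ such that
$$\|h_T\|_2^2=\frac{\beta-\lambda}{\gamma\beta^{2/q}}\,s^{1-2/q}\|h_{T^c}\|_q^2.$$
If $\delta\ge\psi_q(\beta)$, the $s$-sparse signal $f=h_T$ is not the unique minimizer of $(P_{q,0})$ with $y=Af$. If $\delta>\psi_q(\beta)$, it is not a minimizer at all.
\end{lemma}
\begin{proof}
Put $t=\sqrt{(\beta-\lambda)/\gamma}$. Since $\beta\ge1/\delta=\lambda+\gamma$, we have $t\ge1$. Let $h$ have $s$ entries equal to $t$, indexed by $T$, then $K$ entries equal to $1$, and zeros elsewhere. Let the rows of $A/\sqrt{1+\delta}$ form an orthonormal basis of $h^\perp$. Then
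$$\|Av\|_2^2=(1+\delta)\Big(\|v\|_2^2-\frac{\langle v,h\rangle^2}{\|h\|_2^2}\Big).$$
The maximum of $\langle v,h\rangle^2$ over $2s$-sparse unit vectors is $s(t^2+1)$, while $\|h\|_2^2=s(t^2+\beta)=\lambda s(t^2+1)$. On these vectors $\|Av\|_2^2$ is thus at most $1+\delta$, and its minimum is $(1+\delta)(1-1/\lambda)=1-\delta$. So $\delta_{2s}=\delta$. The stated identity follows from $\|h_T\|_2^2=st^2$ and $\|h_{T^c}\|_q^q=\beta s$.

Finally, $f$ and $f-h$ have the same measurements, and
$$\|f\|_q^q=st^q,\qquad\|f-h\|_q^q=s\beta.$$
The inequality $t^q\ge\beta$ is equivalent to $\delta\ge\psi_q(\beta)$, and likewise for the strict inequalities.
\end{proof}

The main result of this section is as follows.

\begin{thm}\label{sharp}
Let $s\ge2$, $m\ge2s$ and $0<q\le1$. Take $n=m+1$ and $D=I$.
\begin{itemize}
\item[(i)] If $\alpha\le\alpha_q$, there is an $m\times n$ matrix with $\delta_{2s}=\Delta_q(\alpha)$ for which $(P_{q,0})$ fails to recover some $s$-sparse signal uniquely. Thus the bound of Theorem \ref{main} is exact for these $m$, $s$ and $q$.
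\item[(ii)] If $\alpha>\alpha_q$, the same failure occurs with $\delta_{2s}=\psi_q(\lceil s\alpha_q\rceil/s)$. For fixed $q$, this number tends to $\psi_q(\alpha_q)=\Delta_q(\alpha)$ as $s\to\infty$.
\item[(iii)] If $1/\alpha\le\delta<\Delta_q(\alpha)$ and $\alpha\le(1+\delta)/((2-q)\delta)$, then the constant $\rho(\delta)$ in Theorem \ref{nsp} is attained.
\end{itemize}
\end{thm}
\begin{proof}
For $\beta>1$ we have $1/\beta<\psi_q(\beta)<1$, so Lemma \ref{example} applies with $\delta=\psi_q(\beta)$. Take $K=m+1-s$ for (i) and $K=\lceil s\alpha_q\rceil$ for (ii). For (iii), note that $(\beta-\lambda)\beta^{-2/q}$ increases for $\beta\le2\lambda/(2-q)$. The maximum in (\ref{rho}) is therefore attained at $\beta=\alpha$, and we again take $K=m+1-s$.
\end{proof}

\begin{rem}[Special case: $n\le4s$]
Let $q=1$. By Theorems \ref{main} and \ref{sharp}, a restriction $n\le cs$ with $c>2$ allows a bound above $1/\sqrt2$, uniformly in $s\ge2$, exactly when $c<2+\sqrt2$. In particular, the bound $0.656$ of \cite{LL} for $n\le4s$ cannot be raised uniformly beyond the general bound $1/\sqrt2$.

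That restriction does improve the null space constant. For $n\le4s$ and $\delta_{2s}\le\delta$ with $1/3\le\delta\le1/2$, formula (\ref{rho}) gives
$$\rho(\delta)\le\frac13\sqrt{\frac{5\delta-1}{1-\delta}},$$
and this value is attained when $n=m+1=4s$. The corresponding constant in \cite{LL} is $(1+\delta)/\sqrt{8(1-\delta)}$. At $\delta=1/3$ the two constants are $1/3$ and $1/\sqrt3$.
\end{rem}

\end{document}
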